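# Critical Exponents for the Weierstrass Inequality in Optimal Control Subject to Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sufficiency theorem of Sánchez Licea for weak minima requires the integral of the Weierstrass excess function to dominate the squared $L^2$ norm of the control increment. We determine how far this norm can be weakened when the other hypotheses are kept. Without a constraint qualification, no strictly weaker rearrangement invariant norm works. Under a uniform Mangasarian–Fromovitz condition and a controllability condition, the $L^p$ norm works if and only if $p\ge 4/3$, and we characterize all the weaker rearrangement invariant norms that work. If, in addition, there are no inequality constraints, the reference control has one-sided limits everywhere, and the data are of class $C^{3,\theta}$ with $0<\theta\le1$, the critical exponent is $(4+2\theta)/(3+2\theta)$. For smoother data it stays at $6/5$. Problems with polynomial data show that $2$, $4/3$ and $6/5$ cannot be lowered.

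**Keywords:** optimal control; mixed constraints; sufficiency; weak minima; Weierstrass excess function; critical exponents

**MSC:** 49K15

## 1. Introduction

In this paper, we find how much the Weierstrass hypothesis in the sufficiency theorem of Sánchez Licea [1, Theorem 1] can be weakened. That theorem concerns Bolza problems with mixed constraints, and it needs neither a constraint qualification nor continuity of the reference control $\hat u$. Its two main hypotheses are the positivity of the second variation on square integrable critical directions and an inequality equivalent to the case $p=2$ of
$$\int E(t,x(t),\hat u(t),u(t))\,dt\ \ge\ \delta\|u-\hat u\|_p^2 .$$
Here $E$ is the excess function, and the inequality is required only for nearby admissible processes. Such hypotheses are used in [1–3] in place of the strengthened Legendre–Clebsch condition. The smaller $p$ is, the more degeneracy they allow.

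We show that three critical exponents govern the question. In the generality of [1], the exponent $2$ is optimal. For *regular* processes, which satisfy a uniform Mangasarian–Fromovitz condition and a controllability condition, the optimal exponent is $4/3$. It drops to $6/5$ for regular processes when the data are smooth, the mixed constraints are equalities, and $\hat u$ has one-sided limits everywhere. Admitting either one inequality constraint or a merely measurable control restores the value $4/3$, even for polynomial data.

The established sufficiency theories rest on strengthened Legendre conditions, see [4–6], and see [7] for extremals satisfying such a condition on each of finitely many arcs. Quadratic functionals with a degenerate leading coefficient go back to Morse and Leighton [8]. Degenerate nonlinear problems are treated in [9] by means of an auxiliary differential inequality. Closest to our positive result are [10,11], which obtain quadratic growth in weaker norms by imposing a second order condition on a correspondingly larger space, such as a space of measures. Here the test space remains $L^2$, and the degeneracy allowed by the Weierstrass inequality decides whether that space is large enough. To our knowledge, these thresholds are new.

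Our sufficiency proof follows the indirect method of McShane and Hestenes [12,13], as used in [1]. It separates the large values of the variations in the spirit of [14], and it uses Robinson's stability theorem [15]. The main new steps are a pointwise bound for integrable directions on which the second variation is nonpositive, and a rigidity lemma for smooth data.

The paper is organized as follows. Section 2 contains the problem and a sufficiency theorem. Section 3 contains the principal result and the examples proving its sharpness. Three lemmas are established in Section 4, and the sufficiency theorem is proved in Section 5. Sections 6 and 7 give comments and conclusions.

## 2. An Auxiliary Theorem

We normalize the time interval to $\mathcal T:=[0,1]$. Let $x_0\in\mathbf R^n$ and $C\subset\mathbf R^s$ be given, and let $\gamma\colon\mathbf R^s\to\mathbf R$ and $\Psi\colon\mathbf R^s\to\mathbf R^n$ be of class $C^2$. For finite, possibly empty, index sets $P$ and $Q$, put
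$$K:=\{\zeta \mid \zeta_\sigma\le0\ (\sigma\in P),\ \zeta_\varsigma=0\ (\varsigma\in Q)\}.$$
The problem is to minimize
$$I(z):=\gamma(a)+\int_0^1\Gamma(t,x(t),u(t))\,dt$$
over the *admissible processes*, that is, the triples $z=(x,u,a)\in AC(\mathcal T;\mathbf R^n)\times L^\infty(\mathcal T;\mathbf R^m)\times C$ with
$$\dot x=f(t,x,u),\qquad x(0)=x_0,\qquad x(1)=\Psi(a),\qquad \varphi(t,x,u)\in K .$$
Relations between functions of $t$ are understood almost everywhere. The functions $\Gamma,f,\varphi$ are measurable in $t$ and of class $C^2$ in $(x,u)$. Together with their $(x,u)$-derivatives of order at most two, they are bounded on bounded sets and continuous in $(x,u)$ uniformly with respect to $t$. A *weak minimum* is a local minimum for the norm $\|z\|:=|a|+\|(x,u)\|_\infty$.

Fix an admissible process $\hat z=(\hat x,\hat u,\hat a)$. A hat on a function denotes evaluation at $(t,\hat x(t),\hat u(t))$, and $*$ denotes transpose. The letters $M$ and $c$ stand for positive constants that may change from line to line.

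- Given $\omega\in AC$ and $\nu\in L^\infty$, set
$$\mathcal F:=\Gamma-\omega^*f+\nu^*\varphi-\dot\omega^*x,\qquad \Phi:=\hat{\mathcal F}_{uu},$$
$$E(t,x,u,v):=\mathcal F(t,x,v)-\mathcal F(t,x,u)-\mathcal F_u(t,x,u)(v-u).$$
- Let $K(t)$ be defined as $K$, keeping only the inequalities for which $\hat\varphi_\sigma(t)=0$. The cone $Y$ of *critical directions* consists of all $w=(y,v,\alpha)\in AC\times L^2\times\mathbf R^s$ with $\dot y=\hat f_xy+\hat f_uv$ and
$$y(0)=0,\qquad y(1)=\Psi'(\hat a)\alpha,\qquad \hat\varphi_xy+\hat\varphi_uv\in K(t).\tag{1}$$
- The *second variation* is
$$J''(w):=\alpha^*\gamma''(\hat a)\alpha+\int_0^1\{y^*\hat{\mathcal F}_{xx}y+2y^*\hat{\mathcal F}_{xu}v+v^*\Phi v\}\,dt .$$

We say that **(H)** holds if $\nu_\sigma\ge0$ and $\nu_\sigma\hat\varphi_\sigma=0$ for $\sigma\in P$, if $\hat{\mathcal F}_x=0$ and $\hat{\mathcal F}_u=0$, and if:

(i) $\gamma'(\hat a)+\omega^*(1)\Psi'(\hat a)=0$.

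(ii) $\omega^*(1)\Psi''(\hat a)(\alpha,\alpha)\ge0$ for all $\alpha\in\mathbf R^s$.

(iii) $\Phi(t)\ge0$.

(iv) $J''(w)>0$ for all nonzero $w\in Y$.

Under (H), $\omega$ is Lipschitz, so $\mathcal F$ has the regularity assumed for the data.

A *gauge* is a rearrangement invariant Banach function norm $N$ on $\mathcal T$, in the sense of [16], such that $N\le M\|\cdot\|_2$. In particular, $N$ is monotone and has the Fatou property. For vector functions we write $N(v):=N(|v|)$. The condition under study, with the same multipliers as in (H), is the following.

**(v)$_N$** There are $\delta,\epsilon>0$ such that every admissible $z$ with $\|(x,u)-(\hat x,\hat u)\|_\infty<\epsilon$ satisfies
$$\int_0^1E(t,x,\hat u,u)\,dt\ge\delta N(u-\hat u)^2 .$$

We write (v)$_p$ when $N=\|\cdot\|_p$, and we always take $1\le p\le2$. The functional $\mathcal D(u)=\int\{(1+|u|^2)^{1/2}-1\}dt$ of [1] is comparable to $\|u\|_2^2$ for $\|u\|_\infty\le1$. Hence the hypotheses of [1, Theorem 1] are (H), (v)$_2$, and piecewise constancy of the active index set. We shall not need the last one, and all our examples satisfy it.

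Let $\mathcal M(N)$ be the space of measurable functions $h$ such that, for some $M$, $N(hg)\le M\|g\|_2$ for all $g\in L^2$. By Hölder's inequality and its converse,
$$\mathcal M(\|\cdot\|_p)=L^{2p/(2-p)}.\tag{2}$$

The process $\hat z$ is *regular* if the next two conditions hold for some $\eta>0$.

**(R1)** The matrix $B(t)$ with rows $\hat\varphi_{\varsigma u}(t)$, $\varsigma\in Q$, satisfies $BB^*\ge\eta\,\mathrm{Id}$. Moreover, there is $\bar v\in L^\infty$ with $B\bar v=0$ and $\hat\varphi_\sigma+\hat\varphi_{\sigma u}\bar v\le-\eta$ for $\sigma\in P$.

**(R2)** There is a closed convex set $\tilde C$ with $\hat a\in\tilde C\subset C$ such that, whenever $|b|\le\eta$, some $(y,v,\alpha)\in AC\times L^\infty\times(\tilde C-\hat a)$ satisfies
$$\dot y=\hat f_xy+\hat f_uv,\quad y(0)=0,\quad y(1)-\Psi'(\hat a)\alpha=b,\quad \hat\varphi+\hat\varphi_xy+\hat\varphi_uv\in K.$$

Condition (R1) is void without mixed constraints. Condition (R2) is automatic when $\hat a$ is interior to $C$ and $\Psi'(\hat a)$ is onto.

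Finally, for $0<\theta\le1$, we call $\hat z$ *$\theta$-smooth* if $P$ is empty, $\Gamma,f,\varphi$ are locally of class $C^{3,\theta}$ in $(t,x,u)$, and $\hat u$ has one-sided limits at every point. Put
$$p_\theta:=\frac{4+2\theta}{3+2\theta}.$$

**Theorem 1.** *Let $\hat z$ satisfy* (H) *and* (v)$_N$*. Assume one of the following:*

*(a) $N$ is equivalent to $\|\cdot\|_2$.*

*(b) $\hat z$ is regular and $\mathcal M(N)\subset L^4$.*

*(c) $\hat z$ is regular and $\theta$-smooth, and $N=\|\cdot\|_p$ with $p\ge p_\theta$.*

*Then there are $\rho_1,\rho_2>0$ such that every admissible $z$ with $\|z-\hat z\|<\rho_1$ satisfies*
$$I(z)\ge I(\hat z)+\rho_2\{|a-\hat a|^2+N(u-\hat u)^2\}.$$

Case (a) is essentially the theorem of [1] and is included for completeness.

## 3. The Principal Result

A gauge $N$ is *valid* for a class of problems and processes if, throughout that class, (H) and (v)$_N$ imply that $\hat z$ is a weak minimum.

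**Theorem 2.**

*(a) A gauge is valid for all processes if and only if it is equivalent to $\|\cdot\|_2$.*

*(b) A gauge $N$ is valid for regular processes if and only if $\mathcal M(N)\subset L^4$. In particular, $\|\cdot\|_p$ is valid for them if and only if $p\ge4/3$.*

*(c) The norm $\|\cdot\|_p$ is valid for regular $\theta$-smooth processes if and only if $p\ge p_\theta$.*

*(d) The thresholds $2$, $4/3$ and $p_1=6/5$ do not change if the data are required to be polynomials. For regular processes with polynomial data, the threshold remains $4/3$ if one requires $\hat u$ to be continuous, and also if one instead excludes mixed constraints.*

**Proof.** Validity follows from Theorem 1 and (2). The negative assertions are proved in the six examples below: (c) in Example 1, (b) in Example 4, (a) in Example 6, and (d) in Examples 1, 2, 3 and 5. □

In these examples
$$\dot x=u,\qquad x(0)=0,\qquad x(1)=a\in\mathbf R^n,\qquad \omega=0,\qquad\nu=0.$$
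Thus the final end-point is free, (R2) holds, and $\mathcal F=\Gamma$.

Examples 1–4 are scalar and share the following structure. The integrand $\Gamma(t,u)$ satisfies $\hat\Gamma_u=0$, the function $r:=\hat\Gamma_{uu}$ is positive, and
$$1/r\in L^1\setminus L^2,\qquad \Lambda:=\int_0^1\frac{dt}{r},\qquad\gamma'(\hat a)=0,\qquad\gamma''(\hat a)=-\frac1\Lambda.\tag{3}$$
Then $J''(w)=\int rv^2-\Lambda^{-1}(\int v)^2$. By the Cauchy–Schwarz inequality, this is positive unless $v$ is a multiple of $1/r$. Since $1/r\notin L^2$, (H) holds. If moreover
$$E(t,x,\hat u,u)\ge c\,r(t)(u-\hat u)^2\tag{4}$$
for nearby admissible processes, then (2) gives (v)$_p$ whenever $1/r\in L^{p/(2-p)}$.

**Example 1** (the exponent $p_\theta$). Let $\beta:=1/(2+\theta)$ and, without mixed constraints,
$$\Gamma=\frac{|u|^{3+\theta}}{3+\theta}-tu,\qquad\hat u=t^\beta,\qquad\gamma(a)=-\tfrac12(a-\hat a)^2 .$$
The process is regular and $\theta$-smooth. We have $r=(2+\theta)t^{1-\beta}$ and $\Lambda=1$, so (3) holds.

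By homogeneity, it suffices to check (4) at $\hat u=1$. There $E/(u-1)^2$ extends to a positive continuous function that tends to infinity with $|u|$. Since $1/r\in L^q$ for $q<(2+\theta)/(1+\theta)$, condition (v)$_p$ holds for every $p<p_\theta$.

For $-1<\mu\le0$, let $z_\mu$ be the process with control $u_\mu=\operatorname{sgn}(t+\mu)|t+\mu|^\beta$ and end-point $a(\mu)$. For each $t$, the map $\mu\mapsto u_\mu(t)$ is absolutely continuous, and $\Gamma_u(t,u_\mu)=\mu$. The chain rule and Fubini's theorem give
$$\frac{d}{d\mu}I(z_\mu)=\{\mu+\gamma'(a(\mu))\}\,a'(\mu).\tag{5}$$
For $\mu<0$ we have $a'(\mu)=(1-|\mu|)^\beta+|\mu|^\beta>1$, and so $a(\mu)-\hat a<\mu$. Hence (5) is positive and $I(z_\mu)<I(\hat z)$. Since $\|z_\mu-\hat z\|\to0$ as $\mu\uparrow0$, the process is not a weak minimum.

For $\theta=1$ this is the polynomial problem
$$\int_0^1\{\tfrac14\dot x^4-t\dot x\}\,dt-\tfrac12\bigl(x(1)-\tfrac34\bigr)^2\to\min,\qquad x(0)=0 .$$

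**Example 2** (the exponent $4/3$ with one inequality). Impose $-u\le0$ and take
$$\Gamma=\tfrac13u^3-tu,\qquad\hat u=\sqrt t,\qquad\gamma(a)=-\tfrac12(a-\tfrac23)^2+(a-\tfrac23)^3 .$$
Condition (R1) holds with $\bar v=1$, and (3) holds with $r=2\sqrt t$ and $\Lambda=1$. For $u\ge0$,
$$E=\tfrac13(u+2\hat u)(u-\hat u)^2\ge\tfrac13r(u-\hat u)^2,$$
so (v)$_p$ holds for every $p<4/3$.

Let $u_\mu:=\sqrt{\max\{t+\mu,0\}}$ for small $\mu<0$. Formula (5) still applies, because $\partial_\mu u_\mu=0$ where $t+\mu<0$. Now $a(\mu)=\frac23(1+\mu)^{3/2}$, so (5) equals $\frac{11}4\mu^2+O(|\mu|^3)$. Therefore $I(z_\mu)<I(\hat z)$, and $\hat z$ is not a weak minimum.

**Example 3** (the exponent $4/3$ without mixed constraints). Let $W$ be a polynomial with $W'(u)=\frac12u^3(u-1)(u-2)$. Choose $\epsilon>0$ such that
$$2u^2\le W''(u)\le4u^2\ \ (|u|\le2\epsilon),\qquad W'''(u)\ge3u\ \ (0\le u\le2\epsilon),\qquad W''(u)\ge1\ \ (|u-2|\le2\epsilon).$$
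Set $\Gamma=W(u)-\kappa tu$. For small $\kappa>0$, the equation $\Gamma_u=0$ has continuous solutions $u^-(t)\in[0,\epsilon]$ and $u^+(t)\in[2,2+\epsilon]$, and $u^-(t)$ is comparable to $t^{1/3}$. Put
$$\tau_j:=2^{-j^2},\qquad S_j:=[\tau_j,\tau_j+\tau_j^{4/3}]\qquad(j\ge1).$$
Let $\hat u=u^-$ on the disjoint intervals $S_j$, and $\hat u=u^+$ elsewhere.

Then $r$ is comparable to $\tau_j^{2/3}$ on $S_j$ and to $1$ elsewhere. Thus $\int r^{-q}$ is finite exactly when $\sum\tau_j^{(4-2q)/3}$ is, that is, when $q<2$. With $\gamma(a)=-(a-\hat a)^2/(2\Lambda)$ we obtain (3).

Inequality (4) holds for $|u-\hat u|<\epsilon$. This follows from Taylor's formula, the bounds on $W''$, and the positive definiteness of $\int_0^1(1-\vartheta)(\hat u+\vartheta d)^2d\vartheta$ as a quadratic form in $(\hat u,d)$. Hence (v)$_p$ holds for every $p<4/3$.

Let $D_j:=\mathcal T\setminus\bigcup_{i>j}S_i$ and $\Lambda_j:=\int_{D_j}1/r$, so that $\Lambda-\Lambda_j\le M\tau_{j+1}^{2/3}$. Define
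$$u_j:=\hat u-\mu_j\mathbf 1_{D_j}/r,\qquad \mu_j:=c_0\tau_j,$$
where $c_0>0$ is so small that $\mu_j/r\le\hat u/2$ on $S_i$ for all $i\le j$. Then $\|u_j-\hat u\|_\infty\le M\tau_j^{1/3}$. For some $\zeta_j(t)$ between $u_j(t)$ and $\hat u(t)$,
$$I(z_j)-I(\hat z)=\frac{\mu_j^2\Lambda_j}{2\Lambda}(\Lambda-\Lambda_j)-\frac{\mu_j^3}6\int_{D_j}\frac{W'''(\zeta_j)}{r^3}\,dt .$$
The last integrand is positive on $S_1,\dots,S_j$, at least $c\tau_j^{-5/3}$ on $S_j$, and uniformly bounded on the rest of $D_j$. Consequently, for large $j$,
$$I(z_j)-I(\hat z)\le\mu_j^2\{M\tau_{j+1}^{2/3}-c\tau_j^{2/3}+M\tau_j\}<0 .$$

**Example 4** (general gauges, regular processes). Suppose that $h\in\mathcal M(N)\setminus L^4$. Since $\|\cdot\|_1\le MN$, we have $h\in L^2$. Without mixed constraints, take
$$r=\frac1{1+h^2},\qquad\Gamma=\tfrac12ru^2,\qquad\hat u=0 .$$
Then $1/r\in L^1\setminus L^2$. Also (v)$_N$ holds, because $r^{-1/2}\le1+|h|\in\mathcal M(N)$.

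For large $j$, put $D_j:=\{1/r\le j\}$, $\Lambda_j:=\int_{D_j}1/r$, $\varepsilon_j:=1/\Lambda_j-1/\Lambda$ and $a_j:=4^{-j}$. The numbers $\varepsilon_j$ are positive and tend to zero. Choose a smooth $\psi$ supported in $(1/2,3/2)$ with $\psi(1)=1$, and let
$$\gamma(a):=-\frac{a^2}{2\Lambda}-\sum_j\varepsilon_ja_j^2\,\psi(a/a_j).$$
The summands have disjoint supports, so $\gamma$ is of class $C^2$ and (3) holds. The controls $u_j:=a_j\mathbf 1_{D_j}/(\Lambda_jr)$ tend uniformly to zero and have cost $-\varepsilon_ja_j^2/2<0=I(\hat z)$.

**Example 5** (the exponent $2$). Let $n=3$, $\hat z=0$ and
$$I(z)=\int_0^1\{tu_1^2+u_2^2+u_3^2\}\,dt-a_1^2,$$
subject to
$$x_2=tu_2,\qquad x_3=tu_3,\qquad2(t+u_3)u_1=x_1+u_2 .$$
The matrix $\hat\varphi_u(t)$ is invertible except at the single instant $t=0$.

The first two constraints force $u_2\equiv a_2$ and $u_3\equiv a_3$. By the third, the Lipschitz function $x_1+a_2$ is a multiple of $|t+a_3|^{1/2}$ on each side of $-a_3$. If $-1<a_3\le0$, this gives $u_1=0$. If $0<a_3<1$, it gives
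$$u_1=k(t+a_3)^{-1/2},\qquad k:=\frac{a_2}{2\sqrt{a_3}},$$
and then $\int tu_1^2\ge k^2/4$ and $|u_1|\le|k|t^{-1/2}$. Hence (v)$_p$ holds for every $p<2$.

On $Y$, the components $v_2,v_3$ are constant and $y_1+v_2$ is a multiple of $\sqrt t$. Since $v_1\in L^2$ and $y_1(0)=0$, we get $v_1=v_2=0$. So $J''(w)=2v_3^2$, and (H) holds.

However, for small $\mu>0$, the choice $a_2=2\mu^5$, $a_3=\mu^4$ gives an admissible process with $\|z\|=O(\mu)$ and $a_1=(2+o(1))\mu^3$. Its cost is at most $(-3+o(1))\mu^6<0$.

**Example 6** (general gauges, all processes). Let $N$ be a gauge not equivalent to $\|\cdot\|_2$. By the closed graph theorem, there is a function $g\ge1$ with $N(g)<\infty$ and $g\notin L^2$. Take $n=2$, $\hat z=0$ and
$$I(z)=\int_0^1u_2^2\,dt-2a_2^2,\qquad x_2=tu_2,\qquad \frac{u_1}{g(t)}+u_1^3=u_2 .$$
Each $a_2\in\mathbf R$ determines exactly one admissible process. It satisfies $u_2\equiv a_2$ and $|u_1|\le\min\{|a_2|g,|a_2|^{1/3}\}$, so (v)$_N$ holds. Critical directions satisfy $v_2\equiv\alpha_2$ and $v_1=\alpha_2g$, so $Y=\{0\}$ and (H) holds. Yet $I(z)=-a_2^2$, and $\|z\|\to0$ as $a_2\to0$.

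## 4. Supplementary Lemmas

For a gauge $N$, the function $\chi(h):=h/N(\mathbf 1_{[0,h]})$ is nondecreasing, and
$$\int_S|v|\,dt\le\chi(|S|)\,N(v)\tag{6}$$
for measurable $S\subset\mathcal T$, see [16, Chapter 2, Section 5]. If $\chi(0+)>0$, then $N\le M\|\cdot\|_1$ on simple functions, hence on all functions, and so $L^2\subset\mathcal M(N)$. It follows that $\chi(0+)=0$ in all three cases of Theorem 1.

In this section we assume that $\hat z$ is regular, that (H) and (v)$_N$ hold, and that $\chi(0+)=0$. Set
$$\mathcal U:=\{u\in L^\infty\mid\varphi(t,\hat x(t),u(t))\in K\}.$$
A member of $\mathcal U$ remains in $\mathcal U$ if it is replaced by $\hat u$ on a measurable set.

We use Robinson's theorem [15] in the following form. Let $G$ be a $C^1$ map between Banach spaces, $D$ a closed convex set, and $\mathcal K$ a closed convex cone. Suppose that $\hat z\in D$, $G(\hat z)\in\mathcal K$, and $0$ is interior to $G(\hat z)+G'(\hat z)(D-\hat z)-\mathcal K$. Then
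$$\operatorname{dist}(z,D\cap G^{-1}(\mathcal K))\le M\operatorname{dist}(G(z),\mathcal K)$$
for all $z\in D$ near $\hat z$.

**Lemma 1.**

*(a) There is a function $V(t,\zeta)$, measurable in $t$ and uniformly Lipschitz in $\zeta$, with $V(t,0)=0$ and $\zeta+\hat\varphi_uV(t,\zeta)\in K(t)$ for all $\zeta$.*

*(b) For $u$ near $\hat u$ in $L^\infty$, there is $u'\in\mathcal U$ with $\|u'-u\|_\infty\le M\|\operatorname{dist}(\varphi(\cdot,\hat x,u),K)\|_\infty$.*

*(c) For $u\in\mathcal U$ near $\hat u$ in $L^\infty$, there is an admissible $z'$ with $\|z'-(\hat x,u,\hat a)\|\le M\|u-\hat u\|_1$.*

*(d) For $g\in L^1$, there is $w=(y,v,\alpha)$ satisfying (1), with $\dot y=\hat f_xy+\hat f_uv+g$ and $\|w\|\le M\|g\|_1$.*

**Proof.** Write $\zeta_Q$ for the equality components of $\zeta$, and set
$$V(t,\zeta):=-B^*(BB^*)^{-1}\zeta_Q+M_0|\zeta|\bar v(t).$$
The equality components of $\hat\varphi+\zeta+\hat\varphi_uV$ vanish. Its component $\sigma\in P$ is at most $(1-M_0|\zeta|)\hat\varphi_\sigma+(M-M_0\eta)|\zeta|$, with $M$ independent of $M_0$. Thus, for a large fixed $M_0$,
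$$\hat\varphi+\zeta+\hat\varphi_uV(t,\zeta)\in K\quad\text{whenever }M_0|\zeta|\le1.\tag{7}$$
Positive homogeneity gives (a). Relation (7) also verifies Robinson's condition for $u\mapsto\varphi(\cdot,\hat x,u)$, which gives (b).

Next consider, on $C^0\times L^\infty\times\mathbf R^s$, the $C^1$ map
$$G(x,u,a):=\Bigl(x-x_0-\int_0^{\cdot}f(\tau,x,u)\,d\tau,\ \ \varphi(\cdot,x,u),\ \ x(1)-\Psi(a)\Bigr)$$
with values in $C^0\times L^\infty\times\mathbf R^n$. Put $D:=C^0\times L^\infty\times\tilde C$ and $\mathcal K:=\{0\}\times L^\infty(\mathcal T;K)\times\{0\}$. We claim that, for all small $(e,\zeta,b)$, there is $w\in D-\hat z$ with $\|w\|\le M$ and
$$G(\hat z)+G'(\hat z)w-(e,\zeta,b)\in\mathcal K.\tag{8}$$

To see this, solve the Lipschitz integral equation
$$y=2e+\int_0^\cdot(\hat f_xy+\hat f_uv)\,d\tau,\qquad v=V(\cdot,\hat\varphi_xy-2\zeta).$$
By Gronwall's inequality, $y$ and $v$ are uniformly small. By (7), $(y,v,0)$ solves (8) for the data $(2e,2\zeta,y(1))$. Condition (R2) provides a solution for the data $(0,0,2b-y(1))$. This second solution can be chosen in a bounded set, by taking convex combinations of solutions for the vertices of a fixed small cube. The average of the two solutions proves the claim.

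Robinson's theorem now gives (c), since $\operatorname{dist}(G(\hat x,u,\hat a),\mathcal K)\le M\|u-\hat u\|_1$ for $u\in\mathcal U$ near $\hat u$. Finally, (d) follows from (8) with data $(\int_0^\cdot g,0,0)$ and positive scaling. □

The derivatives of $E(t,x,\hat u,u)$ with respect to $x$ and $u$ are $O(|u-\hat u|)$ on bounded sets. Therefore, on bounded sets,
$$|E(t,x',\hat u,u')-E(t,x,\hat u,u)|\le M(|x'-x|+|u'-u|)(|u-\hat u|+|u'-u|).\tag{9}$$
The next lemma frees the Weierstrass inequality from the dynamics and the end-point conditions.

**Lemma 2.** *There are $\delta_1,\epsilon_1,h_1>0$ such that*
$$\int_0^1E(t,\hat x,\hat u,u)\,dt\ge\delta_1N(u-\hat u)^2$$
*whenever $u\in\mathcal U$, $\|u-\hat u\|_\infty<\epsilon_1$ and $|\{u\ne\hat u\}|\le h_1$.*

**Proof.** Put $d:=\|u-\hat u\|_1$ and take $z'$ from Lemma 1(c). For small $\epsilon_1$, condition (v)$_N$ applies to $z'$. By (9),
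$$\int_0^1E(t,\hat x,\hat u,u)\,dt\ge\delta N(u'-\hat u)^2-Md^2\ge\tfrac\delta2N(u-\hat u)^2-Md^2 .$$
By (6), $d\le\chi(h_1)N(u-\hat u)$. The last term is therefore absorbed when $h_1$ is small. □

Define the cone $Z(t):=\{v\in\mathbf R^m\mid\hat\varphi_u(t)v\in K(t)\}$ and the *Legendre coefficient*
$$\lambda(t):=\min\bigl\{1,\ \inf\{v^*\Phi(t)v\mid v\in Z(t),\ |v|=1\}\bigr\}.$$
By the measurable maximum theorem, $\lambda$ is measurable, and on $\{\lambda<1\}$ the infimum is attained at a measurable unit vector $e(t)\in Z(t)$.

**Lemma 3.** *We have $\lambda>0$ almost everywhere and $\lambda^{-1/2}\in\mathcal M(N)$.*

**Proof.** Let $v(t)\in Z(t)$ be measurable and vanish outside a set $S$ with $|S|\le h_1$. Suppose first that $v$ is bounded and that, on $S$, the inactive constraints $\hat\varphi_\sigma$ are bounded away from zero. As $\rho\downarrow0$, we then have $\operatorname{dist}(\varphi(t,\hat x,\hat u+\rho v),K)=O(\rho^2)$ uniformly.

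Lemma 1(b) yields $u_\rho=\hat u+\rho v+O(\rho^2)$ in $\mathcal U$, and we may take $u_\rho=\hat u$ outside $S$. Applying Lemma 2, dividing by $\rho^2$ and passing to the limit, we obtain
$$\int_0^1v^*\Phi v\,dt\ge2\delta_1N(v)^2 .$$
The two provisional assumptions are removed by exhausting $S$ and using the Fatou property. Splitting $\mathcal T$ into finitely many short intervals, we get $N(v)^2\le M\int v^*\Phi v$ for every measurable selection $v$ of $Z$.

For a measurable scalar function $g$, apply this to $v=ge\,\mathbf 1_{\{\lambda<1\}}$, and use $N\le M\|\cdot\|_2$ on $\{\lambda=1\}$. The result is $N(g)^2\le M\int\lambda g^2$, which implies both assertions. □

## 5. Proof of Theorem 1

The proof rests on two further lemmas. The first one accounts for the exponent $p_\theta$.

**Lemma 4.** *In case (b) of Theorem 1, $1/\lambda\in L^2$. In case (c), $1/\lambda\in L^\infty$.*

**Proof.** Case (b) follows at once from Lemma 3. In case (c), since (v)$_p$ implies (v)$_{p_\theta}$, we may assume that $p=p_\theta$. By Lemma 3 and (2),
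$$\lambda^{-q}\in L^1,\qquad q:=\frac p{2-p}=\frac{2+\theta}{1+\theta}.\tag{10}$$
Suppose that $\operatorname{ess\,inf}\lambda=0$. By compactness, the essential infimum vanishes on all right neighborhoods, or on all left neighborhoods, of some point. The two cases are symmetric, and we write these neighborhoods as $(0,h)$.

*Step 1: Elimination of the constraints.* Let $u_0:=\hat u(0+)$. By (R1), $\varphi_u$ has full row rank at $(0,\hat x(0),u_0)$. Its kernel is nontrivial, since otherwise $\lambda\equiv1$. By the implicit function theorem, the nearby solutions of $\varphi(t,x,u)=0$ are $u=\pi(t,x,\xi)$. Here $\xi$ consists of some coordinates of $u-u_0$, and $\pi$ is of class $C^{3,\theta}$.

Let $\hat\xi(t)$ correspond to $\hat u(t)$, so that $\hat\xi(0+)=0$. Set
$$g(t,\xi):=(\Gamma-\omega^*(t)f)\bigl(t,\hat x(t),\pi(t,\hat x(t),\xi)\bigr),\qquad g_0(\xi):=g(0,\xi)-g(0,0).$$
Since $\hat x$ and $\omega$ are Lipschitz, $g_\xi$ and $g_{\xi\xi}$ are Lipschitz in $t$. Since $\hat{\mathcal F}_u=0$,
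$$E(t,\hat x,\hat u,\pi(t,\hat x,\xi))=g(t,\xi)-g(t,\hat\xi),\qquad g_{\xi\xi}(t,\hat\xi)=\pi_\xi^*\Phi\pi_\xi .$$
The bounded matrix $\pi_\xi$ maps onto $Z(t)$ and does not decrease lengths. Thus the least eigenvalue of $g_{\xi\xi}(t,\hat\xi(t))$ is at least $\lambda(t)$, and it is at most $M\lambda(t)$ where $\lambda(t)<1$. Letting $t\downarrow0$ along points where $\lambda(t)\to0$, we find a unit vector $e_0$ with $g_0''(0)e_0=0$.

*Step 2: Bounds on half of each interval.* Apply Lemma 2 to the control equal to $\pi(t,\hat x(t),\xi)$ on $(0,h)$ and to $\hat u$ elsewhere. For small $\xi$ and $h$,
$$\int_0^h\{g(t,\xi)-g(t,\hat\xi(t))\}\,dt\ge\delta_1\|\xi-\hat\xi\|_{L^p(0,h)}^2 .\tag{11}$$
Dividing by $h$ and letting $h\downarrow0$ shows that $g_0\ge0$ near the origin.

Now take $\xi=0$ in (11), and use $g(t,0)-g(t,\hat\xi)\le-g_0(\hat\xi)+Mt|\hat\xi|$. Hölder's inequality gives
$$\delta_1\|\hat\xi\|_{L^p(0,h)}^2+\int_0^hg_0(\hat\xi)\,dt\le Mh^{2-1/p}\|\hat\xi\|_{L^p(0,h)} .$$
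Put $\rho:=h^{2-2/p}=h^{1/(2+\theta)}$. We obtain $\|\hat\xi\|_{L^p(0,h)}\le Mh^{1/p}\rho$ and $\int_0^hg_0(\hat\xi)\le Mh\rho^{3+\theta}$. By Chebyshev's inequality, there is $S_h\subset(0,h)$ with $|S_h|\ge h/2$ on which
$$|\hat\xi(t)|\le M\rho,\qquad g_0(\hat\xi(t))\le M\rho^{3+\theta}.\tag{12}$$

*Step 3: The cubic term.* Write $g_0(\xi)=g_2(\xi)+g_3(\xi)+O(|\xi|^{3+\theta})$, where $g_2\ge0$ is a quadratic form and $g_3$ is a cubic form. Fix $t\in S_h$ and let $\xi=\hat\xi(t)$. From (12) and $g_0(2\xi)\ge0$,
$$g_2(\xi)+g_3(\xi)\le M\rho^{3+\theta},\qquad g_2(\xi)+2g_3(\xi)\ge-M\rho^{3+\theta}.$$
Since $g_2\ge0$, these imply $g_2(\xi)+|g_3(\xi)|\le M\rho^{3+\theta}$.

Next, $g_0(-\xi\mp\rho e_0)\ge0$ and $g_2(\xi\pm\rho e_0)=g_2(\xi)$, so $g_3(\xi\pm\rho e_0)\le M\rho^{3+\theta}$. Hence
$$\rho^2e_0^*g_3''(\xi)e_0=g_3(\xi+\rho e_0)+g_3(\xi-\rho e_0)-2g_3(\xi)\le M\rho^{3+\theta}.$$
Since $g_{\xi\xi}(t,\xi)=g_0''(0)+g_3''(\xi)+O(|\xi|^{1+\theta}+t)$, we conclude that
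$$\lambda(t)\le e_0^*g_{\xi\xi}(t,\xi)e_0\le M\rho^{1+\theta}=Mh^{1/q}\qquad(t\in S_h).$$
Thus $\int_0^h\lambda^{-q}\,dt\ge c$ for all small $h$, which contradicts (10). □

Let $Y^1$ be defined as $Y$, but with $v\in L^1$. By (iii), $J''$ is well defined on $Y^1$ with values in $(-\infty,+\infty]$. The second lemma accounts for the exponent $4/3$.

**Lemma 5.** *If $\hat z$ is regular,* (H) *holds and $1/\lambda\in L^2$, then $J''(w)>0$ for every nonzero $w\in Y^1$.*

**Proof.** Let $w=(y,v,\alpha)\in Y^1$ satisfy $J''(w)\le0$. In particular, $v^*\Phi v$ is integrable. Constants in this proof may depend on $w$.

Let $S$ be a measurable set outside which $v$ is bounded, and put $\mu(S):=\int_S(1+|v|)\,dt$. Define $v^S:=V(t,\hat\varphi_xy)$ on $S$ and $v^S:=v$ elsewhere. By Lemma 1(a), $w^S:=(y,v^S,\alpha)$ satisfies (1). Lemma 1(d), with $g=\hat f_u(v^S-v)$, gives $w'$ such that $\|w'\|\le M\mu(S)$ and $w^S+w'\in Y$.

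Both $\|v^S\|_1$ and $\mu(S)$ are bounded independently of $S$. Hence (iv) gives
$$0\le J''(w^S+w')\le J''(w^S)+M\mu(S)\le J''(w)-\int_Sv^*\Phi v\,dt+M\mu(S),$$
with $M$ independent of $S$. Thus $\int_Sv^*\Phi v\le M\mu(S)$. For an arbitrary measurable $S$, apply this to $S\cup\{|v|>j\}$ and let $j\to\infty$. It follows that
$$v^*\Phi v\le M(1+|v|)\quad\text{almost everywhere}.$$

The function $\tilde v:=v+V(t,-\hat\varphi_xy)$ differs from $v$ by a bounded function. It takes values in $Z(t)$, by (1) and Lemma 1(a). Therefore
$$\lambda|\tilde v|^2\le\tilde v^*\Phi\tilde v\le M(1+|\tilde v|).$$
Since $\lambda\le1$, we get $|v|\le M/\lambda\in L^2$. So $w\in Y$, and (iv) forces $w=0$. □

**Proof of Theorem 1.** Suppose that the conclusion fails. Then there are admissible $z_j$ with $\|z_j-\hat z\|\to0$ and
$$I(z_j)-I(\hat z)<d_j^2/j,\qquad d_j^2:=|a_j-\hat a|^2+N(u_j-\hat u)^2 .$$
Here $d_j\to0$, and $d_j>0$ by uniqueness for the state equation. Put $(y_j,v_j,\alpha_j):=(z_j-\hat z)/d_j$.

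*Step 1: A limiting direction.* By (6), the sequence $(v_j)$ is bounded in $L^1$ and uniformly integrable. Also $\dot y_j=A_jy_j+B_jv_j$, where $A_j\to\hat f_x$ and $B_j\to\hat f_u$ in $L^\infty$. By Gronwall's inequality and the theorems of Dunford–Pettis and Arzelà–Ascoli, we may assume that
$$v_j\rightharpoonup v\ \text{in }L^1,\qquad y_j\to y\ \text{uniformly},\qquad\alpha_j\to\alpha .$$
The limit $w:=(y,v,\alpha)$ satisfies the linearized dynamics and end-point conditions. The functions $(\varphi(t,x_j,u_j)-\hat\varphi)/d_j$ take values in $K(t)$ and converge weakly in $L^1$ to $\hat\varphi_xy+\hat\varphi_uv$. The integrable selections of $K(t)$ form a closed convex set, so $w\in Y^1$.

*Step 2: The direction is nonzero.* The sign and complementarity conditions on $\nu$, together with integration by parts, give
$$I(z_j)-I(\hat z)\ge\gamma(a_j)-\gamma(\hat a)+\omega^*(1)\{\Psi(a_j)-\Psi(\hat a)\}+\int_0^1\{\mathcal F(t,x_j,u_j)-\hat{\mathcal F}\}\,dt .$$
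The integrand equals
$$E(t,x_j,\hat u,u_j)+\mathcal F_u(t,x_j,\hat u)(u_j-\hat u)+\{\mathcal F(t,x_j,\hat u)-\hat{\mathcal F}\}.$$
Since $\hat{\mathcal F}_x=0$ and $\hat{\mathcal F}_u=0$, we have, in $L^\infty$,
$$\frac{\mathcal F_u(t,x_j,\hat u)}{d_j}\to y^*\hat{\mathcal F}_{xu},\qquad\frac{\mathcal F(t,x_j,\hat u)-\hat{\mathcal F}}{d_j^2}\to\tfrac12y^*\hat{\mathcal F}_{xx}y .$$
Set $\mathcal E_j:=d_j^{-2}\int_0^1E(t,x_j,\hat u,u_j)\,dt$. Using (i) and (ii), we obtain
$$\limsup_{j\to\infty}2\mathcal E_j+\alpha^*\gamma''(\hat a)\alpha+\int_0^1\{y^*\hat{\mathcal F}_{xx}y+2y^*\hat{\mathcal F}_{xu}v\}\,dt\le0.\tag{13}$$
If $w=0$, then $N(v_j)\to1$, and (v)$_N$ gives $\liminf\mathcal E_j\ge\delta$. This contradicts (13), so $w\ne0$.

*Step 3: Lower semicontinuity.* We claim that
$$\liminf_{j\to\infty}2\mathcal E_j\ge\int_0^1v^*\Phi v\,dt.\tag{14}$$
By Taylor's formula, $2d_j^{-2}E(t,x_j,\hat u,u_j)=v_j^*\Phi_jv_j$ with $\Phi_j\to\Phi$ in $L^\infty$. The right-hand side of (14) is a convex, lower semicontinuous functional on $L^1$, hence it is weakly lower semicontinuous. In case (a), $(v_j)$ is bounded in $L^2$, so (14) follows, and moreover $v\in L^2$.

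In cases (b) and (c), choose $m_j\to\infty$ with $m_j\|\Phi_j-\Phi\|_\infty\to0$, and put $S_j:=\{|v_j|>m_j\}$. Then $\int_{S_j}(1+|v_j|)\to0$, so $v_j\mathbf 1_{\mathcal T\setminus S_j}\rightharpoonup v$. Replacing $\Phi_j$ by $\Phi$ outside $S_j$ causes an error of at most $m_j\|\Phi_j-\Phi\|_\infty\|v_j\|_1$, which tends to zero. Hence
$$\liminf_{j\to\infty}\int_{\mathcal T\setminus S_j}v_j^*\Phi_jv_j\,dt\ge\int_0^1v^*\Phi v\,dt .$$

It remains to treat $S_j$. Since $\|x_j-\hat x\|_\infty\le Md_j$, Lemma 1(b) provides $u_j'\in\mathcal U$ with $\|u_j'-u_j\|_\infty\le Md_j$. For large $j$, Lemma 2 applies to the control equal to $u_j'$ on $S_j$ and to $\hat u$ elsewhere, and gives $\int_{S_j}E(t,\hat x,\hat u,u_j')\,dt\ge0$. By (9),
$$d_j^{-2}\int_{S_j}E(t,x_j,\hat u,u_j)\,dt\ge-M\int_{S_j}(1+|v_j|)\,dt\longrightarrow0 .$$
This proves (14).

By (13) and (14), $J''(w)\le0$. In case (a) this contradicts (iv). In cases (b) and (c) it contradicts Lemmas 4 and 5. □

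## 6. Discussion Part

For a regular process, Lemma 3 shows that the hypotheses of [1] force $\operatorname{ess\,inf}\lambda>0$. This is the strengthened Legendre–Clebsch condition on the cones $Z(t)$. By Lemma 4, for regular $\theta$-smooth processes it is already forced by the exponent $p_\theta$.

In contrast, Theorem 1(b) covers processes for which that condition fails. In Example 3, shorten each $S_j$ to length $\tau_j^2$, recompute $\hat a$ and $\Lambda$, and take $\gamma(a)=-(a-\hat a)^2/(4\Lambda)$. Then $1/r\in L^2$ and $J''(w)\ge\frac12\int rv^2$, so (H) and (v)$_{4/3}$ hold. The process is a strict weak minimum with quadratic growth in $L^{4/3}$. Since $\operatorname{ess\,inf}r=0$ and the multiplier is unique, the theorem of [1] does not apply to it.

Neither half of the regularity assumption can be dropped. Example 5 satisfies (R2), so (R1) is needed. To see that (R2) is needed, consider the problem without mixed constraints given by
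$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(x_2-tu_2)^2+(\sqrt t\,u_1+u_1^3-u_2)^2,$$
with $x(0)=0$, $x(1)=(a_1,a_2,0)$, $a\in\mathbf R^2$, and
$$I(z)=\int_0^1\{\sqrt t\,u_1^2+u_2^2\}\,dt-\tfrac13(a_1+a_2)^2-|a_2|^{5/2}.$$
The quadratic part of $I$ is the squared distance, in the norm defined by the integral, from $u$ to the line spanned by $(t^{-1/2},1)\notin L^2$. Hence (H) holds at $\hat z=0$ with $\omega=0$. The admissible controls are those of Example 6 with $g=t^{-1/2}$, so (v)$_p$ holds for all $p<2$. Comparing $u$ with $a_2(t^{-1/2},1)$, we find
$$I(z)\le\int_0^1t^{-1/2}\min\{a_2^6t^{-3},a_2^2\}\,dt-|a_2|^{5/2}\le M|a_2|^{8/3}-|a_2|^{5/2},$$
which is negative for small $a_2\ne0$.

Our thresholds refer to hypothesis (iv) as stated in [1], that is, on $L^2$. If positivity of $J''$ is assumed on the larger cone $Y^1$, the proof of Theorem 1 applies to regular processes for every $p>1$. Theorem 2 says exactly which exponents make the square integrable test sufficient.

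## 7. Conclusions

With the other hypotheses of [1] kept, the optimal exponent in the integral Weierstrass inequality is $2$ for arbitrary processes and $4/3$ for regular ones. In both classes, the valid gauges are completely characterized. For regular processes with only equality constraints, $C^{3,\theta}$ data, and a control having one-sided limits everywhere, the optimal exponent is $(4+2\theta)/(3+2\theta)$, and even polynomial data do not lower it below $6/5$. The two features that distinguish the theorem of [1], measurable controls and the absence of a constraint qualification, therefore each have an exact cost in the strength of its Weierstrass hypothesis.
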